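\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathrm{W}_d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WIT}{\mathrm{WIT}}

\title{Wasserstein Identity Testing with One Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Li and Wu bounded the worst-case sample complexity of identity testing
in Wasserstein distance in terms of the nets of the underlying metric space.
Their proof, like its later refinements, runs an optimal $L_1$ tester at every
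scale and combines the answers.

We give a short direct proof that uses no $L_1$ tester. The algorithm computes
one inner product between two halves of the sample, and the analysis applies
Chebyshev's inequality once. The logarithmic overhead drops from cubic to
quadratic. We also prove the lower bound directly. Read with an absolute
constant, the original lower bound fails at its finest scales, and we determine
the range of scales on which it holds.
\end{abstract}

\noindent\textbf{Keywords:} Identity Testing, Distribution Property Testing,
Wasserstein Distance, Chaining, Second Moment Method.

\section{Introduction}

Distribution property testing asks how many independent samples are needed to
decide a question about an unknown distribution $q$. Its basic problem is
identity testing: is $q$ equal to a known distribution $p$, or far from it? In
$L_1$-distance on $n$ points the answer is $\Theta(\sqrt n/\eps^2)$ for
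$\eps\le1$ \citep{Pan08,VV14}. When the domain carries a metric $d$, one can
instead use the Wasserstein distance
\[
\W(p,q)=\inf\{\E\,d(x,y): x\sim p,\ y\sim q\},
\]
where the infimum is over all couplings. The number of samples is then governed
by the geometry of the domain rather than by its size.

\begin{definition}[Wasserstein Identity Testing]
A tester for $\WIT(p,\eps)$ is a possibly randomized algorithm that knows
$(X,d)$, $p$ and $\eps$, and receives independent samples from $q$. It must
accept if $q=p$ and reject if $\W(p,q)\ge\eps$, each with probability at least
$2/3$. We write $S(\eps)$ for the least number of samples that suffices for
every $p$ on $X$.
\end{definition}

Like \citet{DLW17}, we take $X$ to be finite (but see Remark~\ref{rem:compact}).
We denote its diameter by $D$ and assume $0<\eps\le D$, since otherwise a tester
may always accept.

\paragraph{Many Tests versus One Test}
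The upper bound of \citet{DLW17} embeds $X$ in a tree and computes the transport
cost there. A pigeonhole argument then gives a level at which $p$ and $q$ are far
in $L_1$. That level is unknown, so the tester of \citet{VV14} is run at all
levels, with its confidence amplified for a union bound. The statistical work is
done inside the cited tester.

We add up the levels \emph{before} testing. We construct a map $\phi$ from $X$ to
a Euclidean space such that $\W(p,q)\ge\eps$ forces
$\|\E_q\phi-\E_p\phi\|_2\ge1$, and we estimate the square of this norm by an
inner product of two independent averages. The triangle inequality bounds the
second moment of the estimate, however the levels are correlated. Treating all
levels together is thus no harder than treating one. The proof needs no tree
metric, sub-tester, Poissonization, amplification or union bound.

\subsection{Main Contributions}

Let $I=\{i\in\mathbb Z:\eps/8\le 2^i\le D\}$, so that $|I|\le\log_2(D/\eps)+4$.
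For $i\in I$ let $N_i$ be any well-separated $2^i$-net of $X$
(Definition~\ref{def:net}), and put
\[
n_i=|N_i|,\qquad M_i=\frac{4^i\sqrt{n_i}}{\eps^2},\qquad
M=\max_{i\in I}M_i,\qquad T=\sum_{i\in I}\sqrt{M_i}.
\]
The main theorem of \citet{DLW17} states that $S(\eps)$ is $\tilde O(M)$, with a
hidden factor $|I|^3$, and that it is $\Omega(M)$. We prove the following.

\begin{theorem}\label{thm:main}
On every finite metric space:
\begin{enumerate}
\item[(a)] $S(\eps)=O(T^2)$. In particular $S(\eps)=O(|I|^2M)=\tilde O(M)$.
\item[(b)] For each $\gamma>1$, $S(\eps)=\Omega_\gamma(M_i)$ for all $i\in I$
with $2^i\ge\gamma\eps$.
\item[(c)] $S(\eps/16)=\Omega(M)$, and $S(\eps)=\Omega_\lambda(M)$, where
$\lambda$ is the doubling constant of $(X,d)$.
\end{enumerate}
The implied constants depend only on the subscripts shown.
\end{theorem}

\paragraph{Why Two Forms of the Lower Bound?}
If the constant in $S(\eps)=\Omega(M)$ may depend on the space, then (c) contains
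that statement. If the constant is meant to be absolute, the statement is false:
in Proposition~\ref{prop:counter}, $S(\eps)=1$ while $M$ is arbitrarily large.
The original argument invokes the $L_1$ lower bound at distance $2^{1-i}\eps$,
which is not valid when $2^i\le\eps$, because that distance is then at least $2$.
At most four scales are affected. The same proposition shows that (b) fails for
$\gamma=1$, so its range cannot be enlarged.

\subsection{Other Related Work}

Level-by-level testing was introduced for grids by \citet{DNNR11}, and was also
used by \citet{FH23}. The closest recent work is that of \citet{LKP26}, who treat
compact metric spaces, Wasserstein distances of higher order, and privacy. They
keep one $L_1$ tester per level and divide the error probability unevenly among
the levels. Their non-private bound has the shape of $T^2$, times a factor
involving the entropy of this division. No such factor arises here.

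The ingredients of our upper bound all have precedents. Multiscale bounds on $\W$
go back to \citet{Dud69}; see also \citet{IT03} and \citet{WB19}. Our denominators
$p+1/n$ are an analytic form of the flattening of \citet{DK16} and
\citet{Gol16}, used in a $\chi^2$-type statistic as in \citet{ADK15}. The
statistic estimates a squared maximum mean discrepancy \citep{Gre12}. Its
two-halves form appears in the bipartite collision tester \citep[see][]{Can22}
and in cross U-statistics \citep{KR24}. \citet{NWKB23} sum U-statistics over
dyadic grids to test conditional independence in Wasserstein distance. What we
add is a choice of $\phi$ for which these ideas give the bound for arbitrary
$(X,d)$ and $p$ through three short lemmas.

We claim no new method for the lower bound. It is the argument of \citet{Pan08}
in the second-moment form presented by \citet{Can22}, with blocks of size $k$ in
place of pairs. Related sparse perturbations are used for large $L_1$-distances
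by \citet{Zha26} and in work cited there.

\section{Preliminary}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and
$\|\cdot\|_F$ for the Frobenius norm. Quotients of vectors are taken
coordinatewise. The doubling constant of $(X,d)$ is the least $\lambda$ such that
every closed ball can be covered by $\lambda$ closed balls of half its radius.

\begin{definition}\label{def:net}
A set $N\subset X$ is an $r$-net if every point of $X$ is at distance at most $r$
from $N$. The net is well separated if distinct points of $N$ are at distance
greater than $r$.
\end{definition}

Beyond elementary inequalities, we use two textbook facts.
\begin{itemize}
\item \emph{Kantorovich--Rubinstein duality} \citep[Chapter~5]{Vil09}: on a
compact metric space, $\W(p,q)=\sup_f(\E_qf-\E_pf)$, where $f$ ranges over the
$1$-Lipschitz real functions.
\item \emph{Hoeffding's lemma} \citep{Hoe63}: if $H$ is binomial with $b$ trials,
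then $\E e^{t(H-\E H)}\le e^{bt^2/8}$ for every real $t$.
\end{itemize}

\section{Wasserstein Identity Testing}

We prove Theorem~\ref{thm:main} in the following explicit form. To recover its
part (b), choose $k$ with $1-1/k\ge1/\gamma$.

\begin{theorem}\label{thm:explicit}
On every finite metric space:
\begin{enumerate}
\item[(a)] $S(\eps)\le2\lceil3200\,T^2\rceil$.
\item[(b)] $S(\eps)\ge M_i/(8k^{3/2})$ whenever $k\ge2$ is an integer, $i\in I$
and $\eps\le(1-1/k)2^i$.
\item[(c)] $S(\eps/16)\ge M$ and $S(\eps)\ge M/(23\lambda^{5/2})$.
\end{enumerate}
\end{theorem}

The rounding in (a) is harmless, since $T\ge1/8$.

\subsection{The Upper Bound}

Let $l=\min I$ and $h=\max I$, so that $2^l<\eps/4$ and $2^{h+1}>D$. Let
$N_{h+1}$ be a single point of $X$. For $l\le i\le h+1$, let $\pi_i$ send each
point to a nearest point of $N_i$, so that $d(x,\pi_i(x))\le2^i$, and put
$g_i=\pi_i\circ\dots\circ\pi_l$. Write $p_i$ and $q_i$ for the laws of $g_i(x)$
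under $x\sim p$ and $x\sim q$.

For $i\in I$ and $z\in N_i$ define
\[
\mu_i(z)=p_i(z)+\frac1{n_i},\qquad w_i=64\,T\sqrt{\frac{M_i}{n_i}},\qquad
\phi(x)_{i,z}=\sqrt{\frac{w_i}{\mu_i(z)}}\;\mathbf 1\{g_i(x)=z\}.
\]
We need only three properties of the weights:
\begin{equation}\label{eq:w}
\sum_{i\in I}\frac{4^i}{w_i}=\frac{\eps^2}{64},\qquad
\sum_{i\in I}w_i\sqrt{n_i}=64\,T^2,\qquad w_i\ge1.
\end{equation}
The first two follow by substitution. The third follows from the first, because
$4^i\ge\eps^2/64$.

\begin{algorithm}[ht]
\caption{$\WIT$ by One Inner Product}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $(X,d)$, the nets $N_i$, $p$, $\eps$, and sample access to $q$.
\STATE Draw $x_1,\dots,x_m,y_1,\dots,y_m$ from $q$, where
$m=\lceil3200\,T^2\rceil$.
\STATE Compute $A=\frac1m\sum_t\phi(x_t)-\E_p\phi$ and
$B=\frac1m\sum_t\phi(y_t)-\E_p\phi$.
\RETURN Accept if $Z:=\langle A,B\rangle<1/2$, and reject otherwise.
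\end{algorithmic}
\end{algorithm}

The vectors $A$ and $B$ are independent with common mean $v=\E_q\phi-\E_p\phi$.
Hence
\[
\E Z=\|v\|^2=\sum_{i\in I}w_i\chi_i^2,\qquad\text{where}\quad
\chi_i=\Big\|\frac{q_i-p_i}{\sqrt{\mu_i}}\Big\|.
\]
The noise is measured by
$\sigma=(\E\langle\phi(x),\phi(y)\rangle^2)^{1/2}$, where $x,y\sim q$ are
independent. We first bound both $\W(p,q)$ and $\sigma$ by multiples of
$1+\|v\|$.

\begin{lemma}\label{lem:signal}
$\W(p,q)\le\frac\eps2(1+\|v\|)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
For a $1$-Lipschitz function $f$, write the telescoping sum
\[
f=(f-f\circ g_l)+\sum_{i\in I}(f-f\circ\pi_{i+1})\circ g_i+f\circ g_{h+1}.
\]
Here $|f-f\circ g_l|\le\eps/4$, $|f-f\circ\pi_{i+1}|\le2^{i+1}$, and the last term
is constant. Since $\mu_i$ has total mass $2$, Cauchy--Schwarz gives
$\|q_i-p_i\|_1\le\sqrt2\,\chi_i$. By Cauchy--Schwarz again and \eqref{eq:w},
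\[
\E_qf-\E_pf\le\frac\eps2+\sum_{i\in I}2^{i+1}\sqrt2\,\chi_i
\le\frac\eps2+2\sqrt2\cdot\frac\eps8\,\|v\|\le\frac\eps2(1+\|v\|).
\]
Now take the supremum over $f$.
\end{proof}

\begin{lemma}\label{lem:noise}
$\sigma\le64\,T^2(1+\|v\|)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Level $i$ contributes $w_i/\mu_i(z)$ to $\langle\phi(x),\phi(y)\rangle$ when
$g_i(x)=g_i(y)=z$, an event of probability $q_i(z)^2$. It contributes $0$ when
$g_i(x)\ne g_i(y)$. So its contribution has root mean square $w_i\|q_i/\mu_i\|$.
By the triangle inequality and $\mu_i\ge\max\{p_i,1/n_i\}$,
\[
\sigma\le\sum_{i\in I}w_i\Big\|\frac{q_i}{\mu_i}\Big\|
\le\sum_{i\in I}w_i\Big(\Big\|\frac{p_i}{\mu_i}\Big\|
+\Big\|\frac{q_i-p_i}{\mu_i}\Big\|\Big)
\le\sum_{i\in I}w_i\sqrt{n_i}\,(1+\chi_i).
\]
Since $w_i\ge1$ we have $\chi_i\le\|v\|$, and \eqref{eq:w} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:moment}
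$\E Z^2\le(\|v\|^2+\sigma/m)^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
For independent, identically distributed vectors $U$ and $V$,
\[
\E\langle U,V\rangle^2=\sum_{a,b}(\E\,U_aU_b)^2=\|\E\,UU^\top\|_F^2.
\]
Let $u$ and $\Sigma$ be the mean and covariance of $\phi(x)$ under $q$. Applied to
$\phi(x)$ and $\phi(y)$, the identity gives
$\sigma=\|\Sigma+uu^\top\|_F\ge\|\Sigma\|_F$, because the cross term
$2u^\top\Sigma u$ is nonnegative. Applied to $A$ and $B$, it gives
$(\E Z^2)^{1/2}=\|vv^\top+\Sigma/m\|_F\le\|v\|^2+\sigma/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}(a)]
Put $R=\max\{1,\|v\|^2\}$. Lemma~\ref{lem:noise} gives
$\sigma/m\le128\,T^2R/m\le R/25$, so by Lemma~\ref{lem:moment},
\[
\operatorname{Var}Z\le2\|v\|^2\frac{\sigma}{m}+\frac{\sigma^2}{m^2}
\le\frac{51}{625}R^2<\frac{R^2}{12}.
\]
By Chebyshev's inequality, $\bigl|Z-\|v\|^2\bigr|<R/2$ with probability at least
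$2/3$. On this event Algorithm~\ref{alg} is correct. Indeed, if $q=p$, then $v=0$
and $R=1$, so $Z<1/2$. If $\W(p,q)\ge\eps$, then $\|v\|\ge1$ by
Lemma~\ref{lem:signal}, so $R=\|v\|^2$ and $Z>R/2\ge1/2$.
\end{proof}

\subsection{Lower Bound over General Metric Space}

We split a separated set into blocks and hide extra mass on one random point of
each block.

\begin{lemma}\label{lem:lower}
Let $b\ge1$ and $k\ge2$ be integers. Suppose $X$ contains $bk$ points at pairwise
distances at least $r$, and $\eps\le(1-1/k)r$. Then
$S(\eps)\ge r^2\sqrt b/(4k\eps^2)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Identify the points with $[b]\times[k]$ and let $p$ be uniform on them. For
$s\in[k]^b$ let $u_s$ be uniform on $\{(j,s_j):j\in[b]\}$, and put
\[
q_s=(1-\theta)p+\theta u_s,\qquad
\theta=\frac{\eps}{(1-1/k)r}\le\min\Big\{1,\frac{2\eps}{r}\Big\}.
\]
On the support of $u_s$, the mass of $q_s$ exceeds that of $p$ by
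$\theta(1-1/k)$. Every coupling moves this much mass a distance at least $r$, so
$\W(p,q_s)\ge\eps$.

Take $s,s'$ independent and uniform. Let
$\Lambda=\E_s\prod_{t=1}^mq_s(x_t)/p(x_t)$ be the density of
$\E_sq_s^{\otimes m}$ with respect to $p^{\otimes m}$. The number $H$ of indices
with $s_j=s'_j$ is binomial with $b$ trials and mean $b/k$. Using $1+a\le e^a$ and
Hoeffding's lemma,
\[
\E_p\Lambda^2=\E\Big(\sum_{x\in[b]\times[k]}\frac{q_s(x)q_{s'}(x)}{p(x)}\Big)^m
=\E\Big(1+\frac{k\theta^2}{b}(H-\E H)\Big)^m
\le\exp\Big(\frac{m^2k^2\theta^4}{8b}\Big).
\]
If a tester uses $m$ samples, its acceptance probabilities under $p^{\otimes m}$
and $\E_sq_s^{\otimes m}$ differ by at least $1/3$. Hence
$2/3\le\E_p|\Lambda-1|\le(\E_p\Lambda^2-1)^{1/2}$, that is,
$\E_p\Lambda^2\ge13/9>e^{1/8}$. It follows that
$m\ge\sqrt b/(k\theta^2)\ge r^2\sqrt b/(4k\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}(b)]
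Two points at distance $D$ give
\begin{equation}\label{eq:two}
S(\eps)\ge D^2/(8\eps^2).
\end{equation}
For $\eps\le D/2$ this is Lemma~\ref{lem:lower} with $b=1$ and $k=2$. For
$D/2<\eps\le D$ it holds because at least one sample is needed to tell the two
point masses apart.

If $n_i<k$, then $M_i\le\sqrt k\,D^2/\eps^2$ and \eqref{eq:two} suffices.
Otherwise apply Lemma~\ref{lem:lower} inside $N_i$, with $r=2^i$ and
$b=\lfloor n_i/k\rfloor\ge n_i/(2k)$.
\end{proof}

\subsection{The Finest Scales}

It remains to account for the scales between $\eps/8$ and $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}(c)]
With $k=2$, part (b) gives $S(\eps)\ge M_i/23$ whenever $2^i\ge2\eps$. Replacing
$\eps$ by $\eps/16$ makes every $i\in I$ eligible and multiplies $M_i$ by $256$.
This proves the first claim.

For the second, fix $i\in I$. A ball of radius $2^{i+4}$ is covered by
$\lambda^5$ balls of radius $2^{i-1}$, so it contains at most $\lambda^5$ points
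of $N_i$. If $2^{i+4}\le D$, then $n_i\le\lambda^5n_{i+4}$ and $2^{i+4}\ge2\eps$,
so $M_i\le\lambda^{5/2}M_{i+4}\le23\lambda^{5/2}S(\eps)$. Otherwise
$n_i\le\lambda^5$, and \eqref{eq:two} gives $M_i\le8\lambda^{5/2}S(\eps)$.
\end{proof}

One cannot keep both the same $\eps$ and an absolute constant.

\begin{proposition}\label{prop:counter}
Let $\eps=1$, and let $X$ consist of $n\ge2$ points at mutual distance
$D=1+1/(9n)$. Then $M\ge M_0=\sqrt n$, but $S(\eps)=1$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The only $1$-net is $X$, so $M_0=\sqrt n$. Draw one sample $x$ and accept exactly
when $p(x)\ge1/(3n)$. If $q=p$, we reject with probability at most $1/3$. Here
$\W(p,q)=D\,(1-\sum_x\min\{p(x),q(x)\})$, so $\W(p,q)\ge1$ implies
$\sum_x\min\{p(x),q(x)\}\le1/(9n)$. Every accepted $x$ satisfies
$q(x)\le3n\min\{p(x),q(x)\}$, so we then accept with probability at most $1/3$.
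\end{proof}

\begin{remark}
The failure also occurs when $D/\eps$ is large. Take $\eps=1$, $n$ points at
mutual distance $1/2$, and a point $z$ at distance $D\ge1$ from all of them. Then
$M\ge M_{-2}\ge\sqrt n/16$. But $\W(p,q)\le1/2+D|p(z)-q(z)|$, so estimating
$q(z)$ from $O(D^2)$ samples solves the problem for every $n$.
\end{remark}

\begin{remark}\label{rem:compact}
The proofs use only the finiteness of the nets. They hold unchanged for compact
$X$, with ties in $\pi_i$ broken in a fixed order. On the Euclidean cube of fixed
dimension $\kappa$ we have $n_i=\Theta(2^{-i\kappa})$, so $T$ is comparable to a
geometric sum with ratio $2^{1-\kappa/4}$. For $\kappa\ne4$,
Theorem~\ref{thm:main} therefore gives
$S(\eps)=\Theta(\eps^{-\max\{2,\kappa/2\}})$. This rate, free of logarithms, is
due to \citet{LKP26}.
\end{remark}

\section{Future Work}

The quantities $T^2$ and $M$ differ substantially when many scales are about
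equally hard, as on $[0,1]^4$. \citet{LKP26} show that some logarithmic factor is
necessary there, and it would be interesting to find the exact factor for a
general space. We have not treated the instance-dependent bounds that
\citet{DLW17} give for doubling distributions. One may ask whether another choice
of $\mu_i$ yields such bounds from a single inner product.

\end{document}
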